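\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The Number of Tensor--Vector Products Needed by Deterministic Methods
for Diagonally Dominant M-Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many tensor--vector products a deterministic method needs to solve
an M-tensor complementarity problem of fixed order $m\ge3$ and large dimension
$n$. We consider tensors $\cI-\cB$, where $\cB\ge0$ has row sums at most $1/2$,
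right hand sides bounded by $1/2$, and a fixed, sufficiently small tolerance
for the residual in the maximum norm. All other computation is exact and free.
Started from zero, the lower dimensional linear equation method of Li, Chen and
Guan takes $\Theta(n)$ products in the worst case. We show that the optimal
number is $n^{1-2^{1-m}}$ up to logarithmic factors. The lower bound holds even
for problems with a unique, strictly complementary solution. The upper bound
comes from a modification of their method that keeps its monotone iterates and
its lower dimensional subproblems. If each evaluation also returns all
derivatives of order at most $m-2$, the optimal number of evaluations is
$n^{1/2}$ up to logarithmic factors.

\medskip\noindent
{\bf Keywords} M-tensor complementarity problem $\cdot$ lower dimensional linear
equation approach $\cdot$ tensor--vector product $\cdot$ lower bound

\noindent
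{\bf Mathematics Subject Classification} 15A69 $\cdot$ 65Y20 $\cdot$ 90C33
\end{abstract}

\section{Introduction}

The tensor complementarity problem (TCP) is obtained from the linear
complementarity problem by replacing the matrix with a tensor. Given a tensor
$\cA$ of order $m$ and dimension $n$ and a vector $b\in\R^n$, it asks for an
$x\in\R^n$ with
\begin{equation}\label{tcp}
x\ge0,\qquad F(x)=\cA x^{m-1}-b\ge0,\qquad x^TF(x)=0 .
\end{equation}
It is called an M-TCP when $\cA$ is a strong M-tensor. Numerical methods for
TCPs are surveyed in \cite{QH}. They include Newton type methods \cite{LLV}, a
method that solves lower dimensional tensor equations \cite{XLX}, and linearized
methods that start from a feasible point \cite{GL}. For M-tensor equations,
Newton's method is studied in \cite{LXG}, and Guo \cite{Guo} gave linear
convergence and comparison theorems for splitting methods.

Li, Chen and Guan \cite{LCG} proposed a method for the M-TCP that can start from
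zero and converges monotonically. It uses the tensor in only two ways. It solves
linear systems with principal submatrices of the majorization matrix, and it
computes one product $\cA x^{m-1}$ per iteration. They also gave a variant that
is designed to be closer to Newton's method and uses the same kind of
information. They did not bound the number of products. A product costs on the
order of $n^m$ operations for a dense tensor, and products may be the only
access to a tensor that is given implicitly. It is therefore natural to ask how
far their number can be reduced.

Questions of this type go back to Nemirovski and Yudin \cite{NY}. Lower bounds
for solving linear systems by matrix--vector products were recently proved by
Derezi\'nski, Epperly and Meyer \cite{DEM} and by Shamir \cite{Sh}. Meyer,
Swartworth and Woodruff \cite{MSW} studied products with Kronecker structured
vectors. Jang and Ryu \cite{JR} showed that higher derivatives do not accelerate
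deterministic methods on certain classes of smooth fixed point problems. Those
results do not cover the M-TCP, where the map must be a polynomial of fixed
degree whose coefficients have prescribed signs. We know of no earlier bound for
the M-TCP that applies to all methods based on products.

In this paper, we answer the question for a class of strongly diagonally
dominant problems (Definition \ref{def:class}) and the stopping test
$\|\min\{x,F(x)\}\|_\infty\le\eta$. For matrices, this class is solved with
$O(\log(1/\eta))$ products in every dimension, because the projected Jacobi
iteration is a contraction. For fixed $m\ge3$ and fixed
\begin{equation}\label{etam}
0<\eta\le\eta_m:=\frac{2^{-m-18}}{m-1},
\end{equation}
we obtain the following worst case results as $n\to\infty$.

\begin{itemize}
\item Started from zero, Algorithm 1 of \cite{LCG} takes $\Theta(n)$ products.
\item Every deterministic method needs $\Omega\big((n/\log n)^{1-2^{1-m}}\big)$
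products. It may know the majorization matrix, use unlimited memory, and give up
monotonicity.
\item A monotone lower dimensional linear equation method needs only
$O\big((n\log n)^{1-2^{1-m}}\big)$ products.
\item If every evaluation also returns the derivatives of $F$ up to order $m-2$,
the optimal deterministic number of evaluations is $n^{1/2}$ up to logarithmic
factors. The lower bound applies in particular to methods that use exact
Jacobians.
\end{itemize}

The lower bound follows the resisting oracle pattern of \cite{NY}, in which
unknown data are chosen orthogonal to the earlier queries. The new difficulty is
to do so without violating the signs of the tensor. We handle it by a nested use
of a reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CL}.
The related problem of approximating random vectors by subspaces in weak norms
is treated by Malykhin \cite{Ma}. The upper bound uses the subspaces of Kashin
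\cite{Ka} and of Garnaev and Gluskin \cite{GG}, together with reference points
that are refreshed at different rates. The latter device is familiar from nested
variance reduction \cite{ZXG}.

Section \ref{sec:lower} defines the class of problems and methods, analyzes the
method of \cite{LCG}, and proves the lower bound. Section \ref{sec:upper} gives
the improved method. Section \ref{sec:comp} compares the bounds and states their
limitations.

Our notation is as follows. We write $d=m-1$, $[n]=\{1,\ldots,n\}$,
$e=(1,\ldots,1)^T$ and $x^{[d]}=(x_1^d,\ldots,x_n^d)^T$. Inequalities, maxima
and minima of vectors are componentwise. For $I\subseteq[n]$, $x_I$ is a
subvector and $A_I$ is a principal submatrix. The identity matrix and the
identity tensor are $\Id$ and $\cI$. Norms and inner products of arrays are
those of the vectors of their entries.

\section{A Lower Bound for M-TCP}\label{sec:lower}

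We begin with the problems and the methods to be considered. Throughout,
$m\ge3$. For a tensor $\cB=(b_{ii_1\ldots i_d})$ and vectors $a_1,\ldots,a_d$,
let $\cB[a_1,\ldots,a_d]$ be the vector with elements
\[
\sum_{i_1,\ldots,i_d}b_{ii_1\ldots i_d}(a_1)_{i_1}\cdots(a_d)_{i_d},\qquad i\in[n],
\]
and let $\cB x^d=\cB[x,\ldots,x]$.

\begin{definition}\label{def:class}
The class $\cC(m,n)$ consists of the problems (\ref{tcp}) with
\[
\cA=\cI-\cB,\qquad \cB\ge0,\qquad \cB e^d\le\tfrac12e,\qquad \|b\|_\infty\le\tfrac12 .
\]
The majorization matrix of $\cA$ is $A=(a_{ij\ldots j})\in\R^{n\times n}$. A
point $x\in\R^n$ is an $\eta$-solution if $\|\min\{x,F(x)\}\|_\infty\le\eta$.
\end{definition}

In this class we have
\begin{equation}\label{norm}
\|\cB[a_1,\ldots,a_d]\|_\infty\le\tfrac12\|a_1\|_\infty\cdots\|a_d\|_\infty .
\end{equation}
So the spectral radius of $\cB$ is at most $1/2$, and $\cA$ is a strong
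M-tensor. Averaging $\cB$ over the permutations of its last $d$ indices changes
neither $F$ nor $A$. We therefore assume that $\cB$ is symmetric in those
indices.

\begin{definition}
Let $0\le p\le m-2$. An evaluation of order $p$ at $x\in\R^n$ returns $F(x)$ and
all partial derivatives of $F$ of order at most $p$ at $x$. A method of order
$p$ is given $m,n,\eta,b$ and $A$. It chooses each evaluation point, and finally
an output, as an arbitrary deterministic function of these data and the earlier
answers. We denote by $N_p(m,n,\eta)$ the least $N$ such that some method of
order $p$ finds an $\eta$-solution of every problem in $\cC(m,n)$ with at most
$N$ evaluations.
\end{definition}

An evaluation of order $0$ is one tensor--vector product. Order $m-1$ is
excluded because one such evaluation reveals the whole tensor. Both algorithms
of \cite{LCG} have order $0$. With $I_k=\{i\mid F_i(x^{(k)})<0\}$, both set
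$x^{(k+1)}_i=0$ for $i\notin I_k$. Algorithm 1 of \cite{LCG} obtains the other
elements from
\begin{equation}\label{lcg}
A_{I_k}\Big((x^{(k+1)}_{I_k})^{[d]}-(x^{(k)}_{I_k})^{[d]}\Big)
=-\alpha_kF_{I_k}(x^{(k)}),\qquad 0<\alpha_{\min}<\alpha_k<1 .
\end{equation}
The next lemma is the monotonicity argument of \cite{LCG}, stated for a general
right hand side.

\begin{lemma}\label{lem:step}
Consider a problem in $\cC(m,n)$. Let $x\ge0$ vanish outside a nonempty set $I$,
and let $0\le\psi_I\le-F_I(x)$. Then the system
$A_I\big((x^+_I)^{[d]}-x_I^{[d]}\big)=\psi_I$ defines a unique $x^+\ge0$ that
vanishes outside $I$, and
\[
(x_I^+)^{[d]}\ge x_I^{[d]}+\psi_I,\qquad
F_I(x^+)\le F_I(x)+\psi_I\le0,\qquad x\le x^+\le e .
\]
\end{lemma}

\begin{proof}
The matrix $\Id-A_I$ is nonnegative with row sums at most $1/2$. The Neumann
series gives $A_I^{-1}\ge\Id$ entrywise. Hence $x^+$ is well defined, the first
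inequality holds, and $x^+\ge x$. We can write $F(x)=Ax^{[d]}+\bar\cA x^d-b$
with $\bar\cA\le0$, which gives the second inequality. If $x^+\ne0$, its largest
element $\mu$ has an index $i\in I$. By (\ref{norm}),
$0\ge F_i(x^+)\ge\mu^d/2-1/2$, so $\mu\le1$.
\end{proof}

\begin{proposition}\label{prop:lcg}
Let $x^{(0)}=0$. On every problem in $\cC(m,n)$, iteration (\ref{lcg}) reaches
an $\eta$-solution within $n/(\alpha_{\min}\eta)$ steps. If $\eta\le1/64$, there
is a problem in $\cC(m,n)$ on which both algorithms of \cite{LCG} need at least
$n$ steps.
\end{proposition}

\begin{proof}
By induction, Lemma \ref{lem:step} gives
$F_{I_k}(x^{(k+1)})\le(1-\alpha_k)F_{I_k}(x^{(k)})<0$. Thus $x^{(k)}$ vanishes
outside $I_k$, and its residual is $\|F_{I_k}(x^{(k)})\|_\infty$. While this
exceeds $\eta$, each step increases $\sum_i(x_i^{(k)})^d$ by more than
$\alpha_{\min}\eta$. That sum never exceeds $n$, which proves the first claim.

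For the second claim, let
\[
F_1(x)=x_1^d-\tfrac12,\qquad F_i(x)=x_i^d-\tfrac12x_1^{d-1}x_{i-1},\quad i=2,\ldots,n.
\]
An $\eta$-solution has $x\ge-\eta e$ and $x_1^d\ge1/4$, so $x_1>0$. If
$x_{i-1}\ge x_1/4$, then $x_i^d\ge x_1^d/8-\eta\ge x_1^d/16>\eta^d$, and hence
$x_i\ge x_1/4$. So every $\eta$-solution is positive. On the other hand, if
$x^{(k)}$ vanishes outside $[k]$, then $I_k\subseteq[k+1]$. Consequently
$x_n^{(k)}=0$ for all $k<n$.
\end{proof}

This example does not limit general methods, since they may evaluate $F$ at
points with full support. To defeat them, we encode layers of signs in the
solution, and we arrange that each evaluation reveals only one more layer. The
equations of a layer contain a multilinear form in several windows of earlier
layers. The form vanishes at the points evaluated before that layer is reached,
but it is large at the solution. This is possible as long as the product of the
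sizes of the $j$ newest windows is much larger than the number of layers in the
next window. The window sizes can therefore be squared from one window to the
next, and this is the source of the exponent.

\medskip\noindent
{\bf The construction.} Fix $p$, and set
\[
r=\Big\lfloor\frac d{p+1}\Big\rfloor\ge1,\qquad \gamma=2^{-13},\qquad
\theta=2^{-d-4}\gamma=4d\eta_m,\qquad \delta=\frac{\eta_m}{3r},
\]
\[
q=\lceil(m+1)\log_2n\rceil,\qquad \lambda=\lceil4dq/\delta^3\rceil,\qquad
v=\Big\lfloor\Big(\frac n{3m^2\lambda}\Big)^{2^{-r}}\Big\rfloor .
\]
We take $n$ so large that $v\ge1$. Let
\[
\ell_j=v^{2^{j-1}-1}\quad(1\le j\le r+1),\qquad T=\ell_{r+1},\qquad
T_0=\ell_1+\cdots+\ell_r .
\]
There are layers $t=1-T_0,\ldots,T$, each consisting of $\lambda v$ cells. Each
cell $c$ carries a sign $u_c\in\{1,-1\}$. In the layers $t\le0$ all signs are $1$.

For a layer $t\in[T]$, put $\tau_0=t$ and $\tau_j=\tau_{j-1}-\ell_j$ for
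$1\le j\le r+1$. For $j\in[r]$, its $j$th window $S_j$ is the set of cells in
the layers $\tau_j,\ldots,\tau_{j-1}-1$. Let $\Omega_j=S_1\times\cdots\times S_j$.
We suppress the dependence of these objects on $t$. Since
$|S_j|=\lambda v^{2^{j-1}}$, we have
\begin{equation}\label{size}
|\Omega_j|=\lambda^j\ell_{j+1} .
\end{equation}
For an array $\zeta\in\R^{\Omega_r}$ and a vector $a$ indexed by the cells, define
\[
\zeta(a)=\frac1{|\Omega_r|}\big\langle\zeta,\,a_{S_1}\otimes\cdots\otimes a_{S_r}\big\rangle .
\]
Let $\mathbf 1$ be the array of ones, and let
$\chi^t=u_{S_1}\otimes\cdots\otimes u_{S_r}$. Each layer $t\in[T]$ will be given
an array $\zeta^t$. We call it \emph{admissible} if
\begin{equation}\label{adm}
\|\zeta^t\|_\infty\le1\qquad\mbox{and}\qquad\|\zeta^t-\chi^t\|_1\le\eta_m|\Omega_r| .
\end{equation}

The elements of $x$ are named $x_0$, $h_{c,s}$ and $z^l_{c,s}$, where $c$ is a
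cell, $s=\pm1$, and the superscript $l\in\{0,\ldots,p\}$ is an index. Put
\[
\bar z^l_c=\frac{z^l_{c,1}+z^l_{c,-1}}2,\quad
\hat z^l_c=\frac{z^l_{c,1}-z^l_{c,-1}}2,\quad
P_t(x)=\prod_{l=0}^p\mathbf 1(\bar z^l),\quad
E_t(x)=\prod_{l=0}^p\zeta^t(\hat z^l).
\]
We write $F[\cdot]$ for the element of $F$ that is complementary to a variable.
For a cell $c$ in layer $t$, define
\begin{equation}\label{hard}
\begin{aligned}
F[x_0]&=x_0^d-\tfrac13,\\
F[h_{c,s}]&=h_{c,s}^d-\tfrac s3&&(t\le0),\\
F[h_{c,s}]&=h_{c,s}^d-\tfrac12x_0^{\,d-r(p+1)}\big(P_t(x)+su_cE_t(x)\big)+\theta&&(t\ge1),\\
F[z^l_{c,s}]&=(z^l_{c,s})^d-\tfrac12x_0^{d-1}h_{c,s}+\theta .
\end{aligned}
\end{equation}
This uses $1+2(p+2)\lambda v(T+T_0)\le3m^2\lambda v^{2^r}\le n$ variables. For
each remaining variable we put $F_i(x)=x_i^d+\theta$.

The following proposition shows that all the signs can be read from any
approximate solution.

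\begin{proposition}\label{prop:decode}
Suppose that $\zeta^1,\ldots,\zeta^T$ are admissible. Then (\ref{hard}) is a
problem in $\cC(m,n)$ with a unique solution. Its majorization matrix is $\Id$,
and $b$ does not depend on the signs or the arrays. Every $\eta_m$-solution
satisfies
\begin{equation}\label{read}
z^l_{c,u_c}\ge\gamma^{1/d},\qquad|z^l_{c,-u_c}|\le\eta_m\qquad\mbox{for all $c$ and $l$.}
\end{equation}
\end{proposition}

\begin{proof}
Since $\|\zeta^t\|_\infty\le1$, each coefficient of $E_t$ is at most the
corresponding coefficient of $P_t$ in absolute value. Also $P_t(e)=1$ and
$E_t(e)=0$. So the problem belongs to $\cC(m,n)$. No monomial of $\cB x^d$ is a
power of a single variable, so $A=\Id$. The claim on $b$ is clear. Put $x_0$
first and order the other variables by layers, with $h$ before $z$ in each
layer. Then $(\cB x^d)_i$ involves only variables that precede $x_i$. The TCP is
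equivalent to $x\ge0$ and $x_i^d=\max\{0,(\cB x^d)_i+b_i\}$, which determines
the elements one after another.

Write $\eta=\eta_m$, so that $\eta\le\theta/8$, and let $x$ be an
$\eta$-solution. For each $i$ we have $x_i\ge-\eta$ and $F_i(x)\ge-\eta$. In
particular, $x_i^d\ge-\eta$. Moreover,
\begin{equation}\label{rules}
x_i^d>\eta\ \Longrightarrow\ x_i>0,\qquad\quad
F_i(x)>\eta\ \Longrightarrow\ |x_i|\le\eta .
\end{equation}
If $\|x\|_\infty=\mu>1$, then $x_i=\mu$ for some $i$, and
$F_i(x)\ge\mu^d/2-1/3>\eta$ by (\ref{norm}). This contradicts (\ref{rules}).
Hence $\|x\|_\infty\le1$. The first line of (\ref{hard}) now gives
$1/4\le x_0^j\le1$ for $0\le j\le d$.

We first observe that (\ref{read}) holds for a cell $c$ whenever
\begin{equation}\label{head}
h_{c,u_c}\ge2^{-9},\qquad|h_{c,-u_c}|\le\eta .
\end{equation}
Indeed, in that case
\[
(z^l_{c,u_c})^d\ge2^{-12}-\theta-\eta\ge\gamma,\qquad
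F[z^l_{c,-u_c}]\ge-\eta-\eta/2+\theta>\eta,
\]
and (\ref{rules}) applies.

We prove (\ref{head}) by induction on the layer $t$ of $c$. For $t\le0$ it
follows from the second line of (\ref{hard}) and (\ref{rules}). Let $t\ge1$. For
the cells $c'$ of earlier layers, put $a^l_{c'}=\frac12z^l_{c',u_{c'}}$. By the
induction hypothesis,
\[
\tfrac12\gamma^{1/d}\le a^l_{c'}\le\tfrac12,\qquad
|\bar z^l_{c'}-a^l_{c'}|\le\eta/2,\qquad
|\hat z^l_{c'}-u_{c'}a^l_{c'}|\le\eta/2 .
\]
Since $r(p+1)\le d$, the number $W=\prod_l\mathbf 1(a^l)$ satisfies
$W\ge2^{-d}\gamma=16\theta$. A product of numbers in $[-1,1]$ changes by at most
the sum of the changes of its factors. Together with (\ref{adm}), this gives
\[
|\mathbf 1(\bar z^l)-\mathbf 1(a^l)|\le r\eta/2,\qquad
|\zeta^t(\hat z^l)-\mathbf 1(a^l)|
\le\eta+|\chi^t(\hat z^l)-\mathbf 1(a^l)|\le\eta+r\eta/2 .
\]
Therefore $|P_t-W|\le d\eta/2$ and $|E_t-W|\le3d\eta/2$. As $d\eta=\theta/4$, we get
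\[
\tfrac12(P_t+E_t)\ge W-\theta/4,\qquad\tfrac12|P_t-E_t|\le\theta/4 .
\]
It follows that
\[
h_{c,u_c}^d\ge W/4-\theta/4-\theta-\eta\ge2\theta=2^{-d-16},\qquad
F[h_{c,-u_c}]\ge-\eta-\theta/4+\theta>\eta .
\]
Since $2^{-1-16/d}\ge2^{-9}$, (\ref{rules}) yields (\ref{head}).
\end{proof}

We next look for admissible arrays whose forms vanish at given points. An
orthogonal projection of $\chi^t$ need not have bounded entries, so it may
destroy the signs of the tensor. The remedy is the following result of Cohen et
al.\ \cite[Lemma 1]{CL}, which we state in terms of subspaces.

\begin{lemma}\label{lem:rew}
Let $U\subseteq\R^N$ be a subspace of dimension at most $k$, and let
$\epsilon>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$,
at most $k/\epsilon$ of them different from $1$, such that every diagonal entry
of the orthogonal projector $\Pi$ onto $DU$ is at most $\epsilon$.
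\end{lemma}

In this situation each row of $\Pi$ has squared Euclidean norm at most
$\epsilon$. The matrix $L=D(\Id-\Pi)$ has spectral norm at most $1$, and its
range is orthogonal to $U$, because $L^Ta=(\Id-\Pi)Da=0$ for $a\in U$.

We also need Khintchine's inequality. For fixed vectors $a_i$ and independent
uniform signs $\sigma_i$,
\begin{equation}\label{khin}
\mathbb E\Big\|\sum_i\sigma_ia_i\Big\|_2^{2q}\le(2q)^q\Big(\sum_i\|a_i\|_2^2\Big)^q .
\end{equation}
The vector case follows from the scalar case by the triangle inequality in
$L^q$, applied to the sum of the squared coordinates.

\begin{proposition}\label{prop:hide}
Let the signs in the layers $1,\ldots,T$ be independent and uniform, and let
$t\in[T]$. For $1\le k<t$, let $x^{(k)}\in\R^n$ be a function of the signs in
the layers before $k$. Then there is an array $\zeta^t$, depending only on the
signs in the layers before $t$, with the following properties.
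\begin{itemize}
\item[(i)] $\zeta^t(\hat z^l)=0$ at $x^{(k)}$ for all $k<t$ and $0\le l\le p$.
\item[(ii)] $\zeta^t$ is admissible with probability at least $1-rn^r2^{-q}$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\tau_1=t-1$ and $\tau_{r+1}\le0$, the sets
\[
Q_j=\{k\ge1\mid\tau_{j+1}<k\le\tau_j\},\qquad j\in[r],
\]
partition $\{1,\ldots,t-1\}$. Let $Z_j$ be the set of the arrays
$\hat z^l_{S_1}\otimes\cdots\otimes\hat z^l_{S_r}$ taken at $x^{(k)}$, for
$k\in Q_j$ and $0\le l\le p$. It has at most $d\ell_{j+1}$ elements and depends
only on the layers before $\tau_j$.

We define linear maps $K_j:\R^{\Omega_j}\to\R^{\Omega_r}$ and
$L_j:\R^{\Omega_j}\to\R^{\Omega_j}$ for $j=r,\ldots,1$, starting from $K_r=\Id$.
Given $K_j$, apply Lemma \ref{lem:rew} to
\[
U_j=\mathrm{span}\{K_j^Ta\mid a\in Z_j\},\qquad\epsilon_j=\frac d{\delta\lambda^j} .
\]
Let $D_j$ and $\Pi_j$ be the resulting matrices, selected by a fixed rule from
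$U_j$. If $\tau_j\le0$, then $Q_j$ is empty, and we take $D_j=\Id$ and
$\Pi_j=0$. With the convention $\R^{\Omega_0}=\R$, set
\[
L_j=D_j(\Id-\Pi_j),\qquad K_{j-1}\xi=K_jL_j(\xi\otimes u_{S_j}).
\]
By downward induction, $K_j$, $D_j$, $\Pi_j$ and $L_j$ depend only on the layers
before $\tau_j$. By (\ref{size}), at most
$d\ell_{j+1}/\epsilon_j=\delta|\Omega_j|$ diagonal entries of $D_j$ differ from
$1$. Now define
\[
\xi_0=1,\qquad\xi_j=L_j(\xi_{j-1}\otimes u_{S_j})\quad(j\in[r]),\qquad
\zeta^t=\frac{\xi_r}{1+r\delta}.
\]
This array depends only on the layers before $t$.

We first verify (i). The definitions give $K_{j-1}\xi_{j-1}=K_j\xi_j$, so
$\xi_r=K_j\xi_j$ for every $j$. As $\xi_j$ lies in the range of $L_j$, we have
$\langle\xi_r,a\rangle=\langle\xi_j,K_j^Ta\rangle=0$ for all $a\in Z_j$. This
is (i).

For (ii), we estimate $f_j=\Pi_j(\xi_{j-1}\otimes u_{S_j})$. If $\tau_j\le0$,
then $f_j=0$. Otherwise all the signs in $S_1,\ldots,S_j$ are random. Fix
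$\omega\in\Omega_j$, and let $g_j$ be row $\omega$ of $\Pi_j$. Regard an array
$g_i\in\R^{\Omega_i}$ as a matrix with rows indexed by $\Omega_{i-1}$ and
columns indexed by $S_i$. With $L_0=1$, put
\[
g_{i-1}=L_{i-1}^T(g_iu_{S_i}),\qquad i=j,\ldots,1 .
\]
The number $\langle g_i,\xi_{i-1}\otimes u_{S_i}\rangle$ is the same for all
$i\in[j]$, and hence $(f_j)_\omega=g_0$. By downward induction, $g_i$ depends
only on the layers before $\tau_i$. It is therefore independent of $u_{S_i}$.
Since $\|g_{i-1}\|_2\le\|g_iu_{S_i}\|_2$, inequality (\ref{khin}) gives
\[
\mathbb E\|g_{i-1}\|_2^{2q}\le(2q)^q\,\mathbb E\|g_i\|_2^{2q}.
\]
We have $\|g_j\|_2^2\le\epsilon_j$ and $2q/\lambda\le\delta^3/(2d)$. Markov's
inequality then shows that
\[
\mathbb P\big(|(f_j)_\omega|>\delta\big)
\le\Big(\frac{(2q)^j\epsilon_j}{\delta^2}\Big)^q
=\Big(\frac d{\delta^3}\Big(\frac{2q}\lambda\Big)^j\Big)^q\le2^{-q}.
\]
So, with probability at least $1-rn^r2^{-q}$, we have $\|f_j\|_\infty\le\delta$
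for all $j$.

Suppose that this event occurs. Since $\xi_j=D_j(\xi_{j-1}\otimes u_{S_j}-f_j)$,
induction on $j$ gives $\|\xi_r-\tilde D\chi^t\|_\infty\le r\delta$. Here
$\tilde D$ is the diagonal matrix whose entry at $(c_1,\ldots,c_r)$ is the
product over $j$ of the entries of $D_j$ at $(c_1,\ldots,c_j)$. These entries
lie in $[0,1]$, and at most $r\delta|\Omega_r|$ of them differ from $1$. Thus
$\|\xi_r\|_\infty\le1+r\delta$, which implies $\|\zeta^t\|_\infty\le1$ and
$\|\zeta^t-\xi_r\|_\infty\le r\delta$. Finally,
\[
\|\zeta^t-\chi^t\|_1
\le\|\zeta^t-\xi_r\|_1+\|\xi_r-\tilde D\chi^t\|_1+\|\tilde D\chi^t-\chi^t\|_1
\le3r\delta|\Omega_r|=\eta_m|\Omega_r| .\qedhere
\]
\end{proof}

The two propositions together give the lower bound.

\begin{theorem}\label{th:lower}
Let $m\ge3$, $0\le p\le m-2$ and $r=\lfloor(m-1)/(p+1)\rfloor$. There are
positive constants $c_m$ and $n_m$, depending only on $m$, such that
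\[
N_p(m,n,\eta)\ge c_m\Big(\frac n{\log n}\Big)^{1-2^{-r}}
\qquad\mbox{for all $n\ge n_m$ and $0<\eta\le\eta_m$.}
\]
The bound remains true if the method is only required to work on problems that
have a unique solution and majorization matrix $\Id$.
\end{theorem}

\begin{proof}
For fixed $m$ we have $\lambda=O(\log n)$, so $T=v^{2^r-1}$ is at least the
stated bound for suitable $c_m$ and $n_m$. It suffices to show that a method
with at most $T-1$ evaluations fails on some problem (\ref{hard}). We may assume
that it makes exactly $T-1$ evaluations. We extend its rules arbitrarily to
sequences of answers that come from no problem in the class. We give it $A=\Id$
and the vector $b$ of (\ref{hard}).

Choose the signs in the layers $1,\ldots,T$ at random. For $k=1,\ldots,T$ in
turn, proceed as follows. Obtain $\zeta^k$ from Proposition \ref{prop:hide},
applied to $x^{(1)},\ldots,x^{(k-1)}$. Let $x^{(k)}$ be the $k$th evaluation
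point of the method, or its output if $k=T$. If $k<T$, answer with the value and
the derivatives at $x^{(k)}$ of the map obtained from (\ref{hard}) by deleting
every $E_t$ with $t>k$. This answer depends only on the layers up to $k$. Hence
$x^{(k+1)}$ depends only on the layers before $k+1$, as Proposition
\ref{prop:hide} requires.

For $t>k$, each of the $p+1$ factors of $E_t$ vanishes at $x^{(k)}$. So $E_t$
and all its derivatives of order at most $p$ vanish there. All the answers are
therefore correct for the full map (\ref{hard}).

The probability that some $\zeta^t$ is not admissible is at most
$Trn^r2^{-q}\le dn^m2^{-q}\le d/n<1$. The arrays $\zeta^t$ and $\chi^t$ and the
output $x^{(T)}$ depend only on the layers before $T$. Fix the signs in those
layers so that all $\zeta^t$ are admissible. Two different choices of the signs
in layer $T$ then give two problems in $\cC(m,n)$ on which the method has the
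same output. By (\ref{read}) and $\gamma^{1/d}>\eta_m$, no point is an
$\eta_m$-solution of both.
\end{proof}

\begin{remark}
The hard problems are not close to degenerate. The proof of Proposition
\ref{prop:decode} shows that their solutions satisfy $x_i^*+F_i(x^*)>\eta_m$ for
all $i$, whatever the dimension. Theorem \ref{th:lower} also holds when the
residual is measured in the Euclidean norm, since that test is stricter. For the
orders $m=3,4,5$ tested in \cite{LCG}, we have $\eta_m\ge2^{-25}>10^{-8}$, so the
tolerance used there is covered.
\end{remark}

\section{An Improvement}\label{sec:upper}

We now modify iteration (\ref{lcg}) so that most of its steps need no
evaluation. A non-decreasing sequence in $[0,1]^n$ has length at most $n$ in the
$1$-norm. We expand $\cB x^d$ around a few earlier iterates, and we approximate
the differences by vectors from fixed subspaces, on which the tensor has been
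tabulated. The subspaces are supplied by the theorem of Kashin \cite{Ka} and of
Garnaev and Gluskin \cite{GG}.

\begin{lemma}\label{lem:kashin}
There is an absolute constant $C_0\ge1$ such that, for all integers $n\ge2$ and
$k\ge1$, some subspace $V\subseteq\R^n$ of dimension at most $k$ satisfies
\[
\min_{a\in V}\|\Delta-a\|_\infty^2\le\frac{C_0\log n}k\,\|\Delta\|_2^2,
\qquad\forall\Delta\in\R^n .
\]
\end{lemma}

For $k<n$, this is the dual form of the bound on the Gelfand widths of the
$1$-norm ball in the $2$-norm \cite[Theorem 1.1]{FPRU}, since the distance from
$\Delta$ to $V$ in the maximum norm equals
$\max\{g^T\Delta\mid g\perp V,\ \|g\|_1\le1\}$. For $k\ge n$ one takes $V=\R^n$.

Let $0<\eta\le1$ and $\nu=d-p\ge1$. The $p$th derivative of $\cB x^d$ is
$d!/\nu!$ times the tensor $\cB[x,\ldots,x,\cdot,\ldots,\cdot]$, which has $\nu$
arguments equal to $x$ and $p$ free arguments. By the polarization identity,
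$2^\nu$ evaluations of order $p$, at the points $\pm a_1\pm\cdots\pm a_\nu$,
determine $\cB[a_1,\ldots,a_\nu,\cdot,\ldots,\cdot]$ for any given vectors
$a_1,\ldots,a_\nu$. Set
\[
\epsilon=\frac\eta3,\qquad\beta=\frac\epsilon{2^{\nu+1}\nu!},\qquad
\Lambda=\frac{C_0\log n}{\beta^2},\qquad w=\big\lceil(n\Lambda)^{2^{-\nu}}\big\rceil,
\]
\[
\kappa_j=w^{2^{j-1}},\qquad R_j=\kappa_j/\Lambda\qquad(1\le j\le\nu+1).
\]
For $j\in[\nu]$, fix a subspace $V_j$ given by Lemma \ref{lem:kashin} with
$k=\kappa_j$, and a basis of it. These do not depend on the problem. We call a
vector $\Delta$ \emph{$j$-small} if $\|\Delta\|_\infty\le1$ and
$\|\Delta\|_1\le R_j$. Such a vector has $\|\Delta\|_2^2\le R_j$, so there is a
$\tilde\Delta\in V_j$ with
\begin{equation}\label{approx}
\|\Delta-\tilde\Delta\|_\infty\le\beta .
\end{equation}

The method keeps reference points $y_1,\ldots,y_{\nu+1}\in\R^n$ and one table
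for each of them. Table $j$ holds the tensors
\[
\cB[a_1,\ldots,a_{j-1},\underbrace{y_j,\ldots,y_j}_{\nu-j+1},\cdot,\ldots,\cdot],
\]
where each $a_l$ runs through the basis of $V_l$. Computing this table takes at
most
\begin{equation}\label{cost}
2^\nu\kappa_1\cdots\kappa_{j-1}=2^\nu\kappa_j/w
\end{equation}
evaluations. The next proposition shows that the tables can replace a product.

\begin{proposition}\label{prop:est}
Consider a problem in $\cC(m,n)$. Let $x,y_1,\ldots,y_{\nu+1}$ be terms of a
non-decreasing sequence in $[0,1]^n$, with $y_j\le x$ and $\|x-y_j\|_1\le R_j$
for all $j$. Then a vector $G$ with $\|G-\cB x^d\|_\infty\le\epsilon$ can be
computed from these points and the tables, without further evaluations.
\end{proposition}

\begin{proof}
Write $H(a_1,\ldots,a_\nu)=\cB[a_1,\ldots,a_\nu,x,\ldots,x]$. This map is
symmetric and multilinear. If $a\in\{x,y_1,\ldots,y_{j-1}\}$, then $a$ and $y_j$
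are comparable and both are at most $x$. Hence
\[
\|a-y_j\|_1\le\max\{\|x-a\|_1,\|x-y_j\|_1\}\le R_j,
\]
and $a-y_j$ is $j$-small.

We say that an expression $H(\Delta_1,\ldots,\Delta_{j-1},a_j,\ldots,a_\nu)$ has
type $j$ if each $\Delta_l$ is $l$-small and each $a_l$ belongs to
$\{x,y_1,\ldots,y_{j-1}\}$. Replacing $a_j,\ldots,a_\nu$ by $y_j$ one at a time
and using symmetry, we see that such an expression equals
\[
H(\Delta_1,\ldots,\Delta_{j-1},y_j,\ldots,y_j)
+\sum_{l=j}^\nu H(\Delta_1,\ldots,\Delta_{j-1},a_l-y_j,
\underbrace{y_j,\ldots,y_j}_{l-j},a_{l+1},\ldots,a_\nu).
\]
The sum consists of $\nu-j+1$ expressions of type $j+1$, and it is empty when
$j=\nu+1$. We start from $\cB x^d=H(x,\ldots,x)$, which has type $1$, and apply
this identity repeatedly. This writes $\cB x^d$ as a sum of
$\sum_{j=1}^{\nu+1}\nu!/(\nu-j+1)!\le3\,\nu!$ terms of the form
$H(\Delta_1,\ldots,\Delta_{j-1},y_j,\ldots,y_j)$, in which each $\Delta_l$ is a
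known $l$-small vector.

In each term, replace every $\Delta_l$ by a vector $\tilde\Delta_l\in V_l$
satisfying (\ref{approx}), and let $G$ be the resulting sum. By multilinearity,
each new term is determined by $x$ and table $j$. By (\ref{norm}), it differs
from the old term by at most $\frac12((1+\beta)^{j-1}-1)\le2^{\nu-1}\beta$ in
the maximum norm. The total error is at most
$3\,\nu!\,2^{\nu-1}\beta\le\epsilon$.
\end{proof}

We subtract a margin $\epsilon$ from the estimated residual, so that Lemma
\ref{lem:step} remains applicable. This leads to the following method.

\medskip\noindent
{\bf Algorithm A. (A Lower Dimensional Linear Equation Approach with Tables)}
\begin{itemize}
\item[] {\bf Initial.} Let $x^{(0)}=y_1=\cdots=y_{\nu+1}=0$, and compute all the
tables. Let $I_{-1}=\emptyset$ and $k:=0$.
\item[] {\bf Step 1.} For every $j$ with $\|x^{(k)}-y_j\|_1>R_j$, set
$y_j:=x^{(k)}$ and recompute table $j$. Obtain $G^{(k)}$ from Proposition
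\ref{prop:est} with $x=x^{(k)}$.
\item[] {\bf Step 2.} Let
$\psi^{(k)}=\max\{0,\ b+G^{(k)}-(x^{(k)})^{[d]}-\epsilon e\}$. If
$\|\psi^{(k)}\|_\infty\le\epsilon$, stop and return $x^{(k)}$.
\item[] {\bf Step 3.} Let $I_k=I_{k-1}\cup\{i\mid\psi_i^{(k)}>0\}$. Obtain
$x^{(k+1)}\ge0$, equal to zero outside $I_k$, from the linear system
\[
A_{I_k}\Big((x^{(k+1)}_{I_k})^{[d]}-(x^{(k)}_{I_k})^{[d]}\Big)=\psi^{(k)}_{I_k}.
\]
Increase $k$ by one and return to Step 1.
\end{itemize}

\begin{theorem}\label{th:upper}
Let $m\ge3$, $0\le p\le m-2$, $\nu=m-1-p$, $n\ge2$ and $0<\eta\le1$. On every
problem in $\cC(m,n)$, Algorithm A is well defined and satisfies
\[
0\le x^{(k)}\le x^{(k+1)}\le e,\qquad I_{k-1}\subseteq I_k .
\]
It returns an $\eta$-solution after at most $3n/\eta$ executions of Step 3.
There is a constant $C_m$, depending only on $m$, such that the number of its
evaluations of order $p$, and hence $N_p(m,n,\eta)$, is at most
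\[
C_m\Big(\frac{n\log n}{\eta^2}\Big)^{1-2^{-\nu}} .
\]
\end{theorem}

\begin{proof}
We show by induction that $0=x^{(0)}\le\cdots\le x^{(k)}\le e$, that $x^{(k)}$
vanishes outside $I_{k-1}$, and that $F_{I_{k-1}}(x^{(k)})\le0$. This is clear
for $k=0$. If it holds for $k$, then Proposition \ref{prop:est} applies in Step
1, and so
\begin{equation}\label{sand}
\psi^{(k)}\le\max\{0,-F(x^{(k)})\}\le\psi^{(k)}+2\epsilon e .
\end{equation}
Suppose that Step 3 is reached. Every new index $i\in I_k$ has $F_i(x^{(k)})<0$
by (\ref{sand}). Hence $0\le\psi^{(k)}_{I_k}\le-F_{I_k}(x^{(k)})$, and Lemma
\ref{lem:step} completes the induction.

The same lemma shows that Step 3 increases $\sum_i(x_i^{(k)})^d$ by more than
$\epsilon$. It is therefore executed at most $n/\epsilon=3n/\eta$ times. The
properties just proved give $\min\{x^{(k)},F(x^{(k)})\}=\min\{0,F(x^{(k)})\}$.
By (\ref{sand}), the residual at termination is at most $3\epsilon=\eta$.

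It remains to count the evaluations. Between two computations of table $j$, the
quantity $\|x^{(k)}\|_1$ grows by more than $R_j$, and it never exceeds $n$.
Since $\kappa_j\le w^{2^\nu}$ and $n\Lambda\le w^{2^\nu}$, that table is
computed at most
\[
1+n/R_j=1+n\Lambda/\kappa_j\le2w^{2^\nu}/\kappa_j
\]
times. By (\ref{cost}), the total number of evaluations is at most
$(\nu+1)2^{\nu+1}w^{2^\nu-1}$. The bound follows from
$w\le2(n\Lambda)^{2^{-\nu}}$.
\end{proof}

\section{Comparison of the Bounds}\label{sec:comp}

The numbers $r$ and $\nu$ in Theorems \ref{th:lower} and \ref{th:upper} are both
$m-1$ when $p=0$, and both $1$ when $p=m-2$. In these cases the exponent is
determined.

\begin{corollary}
Fix $m\ge3$ and $\eta$ satisfying (\ref{etam}). There are positive constants $c$
and $C$ such that, for all sufficiently large $n$,
\[
c\,(n/\log n)^{1-2^{1-m}}\le N_0(m,n,\eta)\le C\,(n\log n)^{1-2^{1-m}},
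\]
\[
c\,(n/\log n)^{1/2}\le N_{m-2}(m,n,\eta)\le C\,(n\log n)^{1/2}.
\]
\end{corollary}

Table \ref{tab} lists the exponents for the orders tested in \cite{LCG}. Up to
logarithmic factors, the worst case number of products of iteration (\ref{lcg})
can be divided by $n^{2^{1-m}}$, and no deterministic method does better. Since
Algorithm A attains this exponent, requiring monotone iterates and lower
dimensional subproblems does not change it. Algorithm A does, however, evaluate
$F$ at auxiliary points that are not iterates.

\begin{table}[htbp]
\centering
\caption{Exponent of $n$ in the worst case number of evaluations on $\cC(m,n)$,
for fixed $\eta\le\eta_m$. An interval gives our lower and upper bounds.}
\label{tab}
\medskip
\begin{tabular}{c|c|ccc}
\hline\hline
 & Algorithm 1 of \cite{LCG} & \multicolumn{3}{c}{Best deterministic method}\\
$m$ & from zero & products ($p=0$) & Jacobians ($p=1$) & $p=m-2$\\ \hline
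3 & 1 & $3/4$ & $1/2$ & $1/2$\\
4 & 1 & $7/8$ & $[1/2,\,3/4]$ & $1/2$\\
5 & 1 & $15/16$ & $[3/4,\,7/8]$ & $1/2$\\
\hline\hline
\end{tabular}
\end{table}

These results are asymptotic, and their constants say nothing useful in the
dimensions of the experiments in \cite{LCG}. They count evaluations only. We
have not tested Algorithm A numerically, and we do not claim that it saves
arithmetic operations. Its guarantee is for the maximum norm. The lower bound
does not cover randomized methods, and the tensors used to prove it are not
symmetric in all $m$ indices. For $0<p<m-2$, we have not determined the exact
exponent.

\end{document}
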